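\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\def\R{\mathbb R}
\def\Lev{\mathcal L}
\def\NHTP{\texttt{NHTP}}
\def\supp{{\rm supp}}
\def\Diag{{\rm Diag}}

\title{Convergence of Newton Hard Thresholding Pursuit for Sparse LCP:\\
A Short Proof and A Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Shang, Pan and Li solve the sparse linear complementarity problem (LCP) by applying Newton hard thresholding pursuit to a merit function. Their convergence theorem asserts descent, boundedness, and stationarity and local optimality of accumulation points. Under an invertibility condition, it also asserts convergence of the whole sequence and eventual acceptance of the Newton direction. We show that the clause on local optimality is false: on an explicit positive definite instance, no choice of parameters makes the theorem hold. We give a short proof of all the other assertions, without the assumption of positive semidefiniteness. The proof rests on one projection inequality and one Taylor expansion. The optimality clause is also proved for points at which the sparsity constraint is inactive.
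\end{abstract}

\noindent{\bf AMS subject classifications.} 90C33, 90C26, 90C30

\section{Introduction}

Given $M\in\R^{n\times n}$, $q\in\R^n$ and an integer $1\le s\le n$, the sparse linear complementarity problem (LCP) asks for a vector $x$ with
\begin{equation}\label{slcp}
x\ge0,\quad y:=Mx+q\ge0,\quad \langle x,y\rangle=0,\quad x\in S:=\{z\in\R^n:\|z\|_0\le s\},
\end{equation}
where $\|z\|_0$ is the number of nonzero entries of $z$. For a real number $r\ge2$, Zhou, Shang, Pan and Li \cite{ZSPL} replace \eqref{slcp} by the model
\begin{equation}\label{model}
\min_{x\in S}\ f(x):=\frac1r\sum_{i=1}^n\Big[(x_i)_+^r(y_i)_+^r+|(x_i)_-|^r+|(y_i)_-|^r\Big],
\end{equation}
where $t_+:=\max\{t,0\}$ and $t_-:=\min\{t,0\}$. They solve it by the Newton hard thresholding pursuit (\NHTP) of Zhou, Xiu and Qi \cite{ZXQ}.

Their main convergence result is \cite[Theorem 5.2]{ZSPL}. It assumes that $M$ is a positive semidefinite P$_s$-matrix and that $x^0\in S$ satisfies $f(x^0)\le f(0)$. It claims that some choice of parameters has the following properties.
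\begin{itemize}
\item[(A)] The values $f(x^k)$ do not increase, and the iterates $x^k$ are bounded.
\item[(B)] Each accumulation point $x^*$ is stationary for \eqref{model}.
\item[(B$'$)] Each accumulation point is a local minimizer of \eqref{model}.
\item[(C)] If $\nabla^2_{TT}f(x^*)$ is invertible for all $T\supseteq\supp(x^*)$ with $|T|=s$, then $x^k\to x^*$ and the Newton direction is accepted for all large $k$.
\end{itemize}
The theorem cannot be proved exactly as stated, because (B$'$) is false. This paper proves (A), (B) and (C), and refutes (B$'$).

\subsection{Existing analyses}
The proof in \cite{ZSPL} bounds a level set and then refers to two lemmas and two theorems of \cite{ZXQ}. That analysis tracks two consecutive index sets $T_{k-1}$ and $T_k$. It assumes a twice continuously differentiable objective, and its local part assumes restricted strong convexity. The first assumption fails for $r=2$, and the second does not follow from the hypothesis of (C); see Example \ref{ex:saddle}. The analysis in \cite{ZPX} of the $\ell_0$-regularized problem follows the same pattern, with cases according to the index sets and the type of direction.

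Later methods \cite{Z22,CHLY} take a full projected gradient step before trying a Newton step. Their descent then follows from the projection inequality familiar from iterative hard thresholding \cite{BD,BE}. These results concern different algorithms and do not cover the line search of \NHTP. We use the same inequality and show that it controls this line search as well.

Clause (B$'$) is deduced in \cite{ZSPL} from the claim that $f$ is convex when $M$ is positive semidefinite. It is known that an NCP function of two variables cannot be both convex and differentiable \cite{ME}, but this alone does not decide the claim about $f$. We know of no earlier counterexample to (B$'$).

\subsection{Contributions}
\begin{itemize}
\item[i)] We derive (A) and (B) from a single estimate, Lemma \ref{lem:step}. It involves only the current index set, covers both directions in one computation, and checks the Armijo rule at only one step size.
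\item[ii)] We prove (C) without convexity. If the Newton direction is rejected, then the gradient step that replaces it lowers $f$ by a fixed multiple of $\|x^k-x^*\|^2$. Since the values never fall below $f(x^*)$, the curvature along $x^k-x^*$ must be positive. This forces the Newton direction to pass the test after all.
\item[iii)] We refute (B$'$) for every $r\ge2$, and prove it when $\|x^*\|_0<s$.
\end{itemize}
No result of \cite{ZSPL} or \cite{ZXQ} is used. The only result quoted beyond textbook calculus is Khovanskii's finiteness theorem, and it serves only to fix one parameter before $x^*$ is known.

\subsection{Organization}
Section \ref{sec:pre} collects definitions, and Section \ref{sec:va} gives the expansion of $f$. Section \ref{sec:slcp} treats level sets and stationary points. The method and its convergence theorem are in Section \ref{sec:nhtp}, followed by the counterexamples and a conclusion. Proofs are in the appendix.

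\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\supp(x)$ for the support of $x$, and ${\rm co}$ for the convex hull. For an index set $T$ with complement $T^c$, the symbols $x_T$, $\nabla_Tf(x)$ and $H_{TT}$ denote the corresponding subvectors and principal submatrix. Powers, absolute values, $(\cdot)_\pm$ and the product $\circ$ act entrywise. Throughout, $y=Mx+q$ and $y^*=Mx^*+q$.

\section{Preliminaries}\label{sec:pre}

We call $M$ a \emph{P$_s$-matrix} if its principal minors of order at most $s$ are positive, and \emph{positive semidefinite} if $\langle z,Mz\rangle\ge0$ for all $z$. Symmetry is not required. The chain rule gives
\begin{equation}\label{grad}
\nabla f(x)=a+M^\top b,\qquad a:=x_+^{r-1}\circ y_+^r-|x_-|^{r-1},\quad b:=x_+^{r}\circ y_+^{r-1}-|y_-|^{r-1}.
\end{equation}
Thus $\nabla f$ is Lipschitz on bounded sets, and it is continuously differentiable if $r>2$. The \emph{generalized Hessian} $\partial^2f(x)$ is the convex hull of all limits of $\nabla^2f(z)$ as $z\to x$ through points at which $\nabla f$ is differentiable. It is nonempty and compact, and it equals $\{\nabla^2f(x)\}$ if $r>2$.

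\begin{proposition}[Khovanskii \cite{Kh}]\label{pro:kh}
Take finitely many functions on $\R^m$, each of which is a real polynomial in the coordinates and in exponentials of real linear forms. Their common zero set has finitely many connected components.
\end{proposition}

\section{Variational analysis}\label{sec:va}

The following expansion lets us treat $r=2$ and $r>2$ together. It is a standard property of piecewise smooth gradients (compare \cite{QS}), and we include a direct proof.

\begin{lemma}\label{lem:taylor}
Fix $x^*\in\R^n$ and let $w:=x-x^*\to0$. Uniformly in $H\in\partial^2f(x)$, the distance from $H$ to $\partial^2f(x^*)$ tends to zero, and
\begin{align}
\nabla f(x)&=\nabla f(x^*)+Hw+o(\|w\|),\label{tay1}\\
f(x)&=f(x^*)+\langle\nabla f(x^*),w\rangle+\tfrac12\langle w,Hw\rangle+o(\|w\|^2).\label{tay2}
\end{align}
\end{lemma}

\section{Sparse LCP}\label{sec:slcp}

\subsection{Boundedness}
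The next fact is part of \cite[Theorem 4.4]{ZSPL}. We prove it by the usual normalization argument and the sign property of P-matrices due to Fiedler and Pt\'ak \cite{FP}.

\begin{lemma}\label{lem:level}
If $M$ is a P$_s$-matrix, then $\Lev:=\{x\in S:f(x)\le f(0)\}$ is bounded.
\end{lemma}

\subsection{Optimality conditions}
As in \cite{ZSPL}, a point $x^*\in S$ is \emph{stationary} if
\[
\|x^*\|_0=s\ \text{ and }\ \nabla_{\supp(x^*)}f(x^*)=0,\qquad\text{or}\qquad \|x^*\|_0<s\ \text{ and }\ \nabla f(x^*)=0.
\]
In the first case, all points of $S$ near $x^*$ have the same support as $x^*$. So in both cases
\begin{equation}\label{flat}
\langle\nabla f(x^*),x-x^*\rangle=0\quad\text{for all $x\in S$ near $x^*$.}
\end{equation}
Stationarity implies optimality in the following situations. The proof of 2) uses a classical sign argument for merit functions; see \cite{GK}.

\begin{proposition}\label{pro:min}
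Let $x^*$ be stationary.
\begin{itemize}
\item[1)] If $x^*_+\circ y^*_+=0$, then $x^*$ is a local minimizer of \eqref{model}.
\item[2)] If $M$ is positive semidefinite and $\|x^*\|_0<s$, then $x^*$ minimizes $f$ over $\R^n$.
\end{itemize}
\end{proposition}

For $|T|=s$ and $H\in\R^{n\times n}$, define a map $F(\cdot\,;T)$ and a matrix $J_{H,T}$ by
\[
F(x;T):=\begin{bmatrix}\nabla_Tf(x)\\ x_{T^c}\end{bmatrix},\qquad
J_{H,T}\,v:=\begin{bmatrix}(Hv)_T\\ v_{T^c}\end{bmatrix}.
\]
Call a stationary point $x^*$ \emph{regular} if $H_{TT}$, or equivalently $J_{H,T}$, is invertible for all $H\in\partial^2f(x^*)$ and all $T\supseteq\supp(x^*)$ with $|T|=s$. This is the hypothesis of (C). By compactness, the singular values of these matrices $J_{H,T}$ have a positive minimum, which we denote by $2\kappa(x^*)$.

\begin{lemma}\label{lem:reg}
Regular points have the following properties.
\begin{itemize}
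\item[1)] Let $x^*$ be regular and let $T\supseteq\supp(x^*)$ with $|T|=s$. If $w:=x-x^*$ is small enough and $H\in\partial^2f(x)$, then $J_{H,T}$ is invertible and, uniformly in $H$,
\[
\|F(x;T)\|\ge\kappa(x^*)\|w\|,\qquad J_{H,T}^{-1}F(x;T)=w+o(\|w\|).
\]
\item[2)] There are finitely many regular points.
\end{itemize}
\end{lemma}

By 2), we may fix $\kappa>0$ such that $\kappa\le\kappa(x^*)$ for every regular point $x^*$.

\section{Newton Hard-Thresholding Pursuit}\label{sec:nhtp}

\subsection{Framework of \NHTP}
We recall the method of \cite{ZXQ,ZSPL}. The halting rule is omitted, so the sequence is infinite.

\begin{algo}[\NHTP]\label{alg}
Fix $x^0\in S$, $\eta,\gamma>0$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. For $k=0,1,\dots$, put $x:=x^k$ and $g:=\nabla f(x)$, and perform three steps.
\begin{itemize}
\item[1.] Let $T=T_k$ consist of the indices of $s$ largest entries of $|x-\eta g|$.
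\item[2.] Pick $H\in\partial^2f(x)$. If the system $J_{H,T}\,d=-F(x;T)$ is solvable and the computed solution satisfies
\begin{equation}\label{test}
\langle g_T,d_T\rangle\le-\gamma\|d\|^2+\|x_{T^c}\|^2/(4\eta),
\end{equation}
accept this \emph{Newton direction} as $d^k=d$. Otherwise let $d^k=d$ be the \emph{gradient direction}, given by $d_T=-g_T$ and $d_{T^c}=-x_{T^c}$.
\item[3.] Define $x(\alpha)$ by $x(\alpha)_T:=x_T+\alpha d_T$ and $x(\alpha)_{T^c}:=0$. Set $x^{k+1}:=x(\alpha_k)$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
\begin{equation}\label{armijo}
f(x(\alpha))\le f(x)+\sigma\alpha\langle g,d\rangle.
\end{equation}
\end{itemize}
\end{algo}

\subsection{Convergence analysis}
Let $M$ be a P$_s$-matrix. By Lemma \ref{lem:level}, some closed ball $\Omega$ contains every point within distance $1$ of $\Lev$. Fix $L\ge1$ such that, on $\Omega$, the gradient $\nabla f$ is $L$-Lipschitz and has norm at most $L$. We take
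\begin{equation}\label{par}
\sigma\in(0,1/2),\qquad\beta\in(0,1),\qquad0<\gamma\le1,\qquad0<\eta\le\frac{\beta\gamma^2}{4L^3}.
\end{equation}

\begin{lemma}\label{lem:step}
Assume \eqref{par} and $x^k\in\Lev$. Put $\theta:=\gamma$ if the Newton direction is accepted, and $\theta:=1$ otherwise. Then $\alpha_k$ exists, and
\begin{gather}
f(x^k)-f(x^{k+1})\ge\frac{\sigma\beta\theta^2}{4L}\|d^k\|^2,\label{dec}\\
\|x^{k+1}-x^k\|\le\|d^k\|,\qquad\|F(x^k;T_k)\|\le2L\|d^k\|.\label{res}
\end{gather}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $r\ge2$, let $M$ be a P$_s$-matrix and assume \eqref{par}. For every $x^0\in\Lev$, Algorithm \ref{alg} is well defined and has the following properties.
\begin{itemize}
\item[1)] The values $f(x^k)$ do not increase, and the iterates are bounded.
\item[2)] Every accumulation point $x^*$ is stationary. If $M$ is positive semidefinite and $\|x^*\|_0<s$, then $x^*$ is a global minimizer.
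\item[3)] Suppose also that $\gamma\le\sigma\beta\kappa^2/(16L^3)$. If an accumulation point $x^*$ is regular, then $x^k\to x^*$ and the Newton direction is accepted for all large $k$.
\end{itemize}
\end{theorem}

\begin{remark}
We compare this with \cite[Theorem 5.2]{ZSPL}.
\begin{itemize}
\item[i)] The constants $L$ and $\kappa$ depend only on $(M,q,r,s)$. So one choice of parameters gives (A), (B) and (C) for all $x^0\in\Lev$ and all choices of $T_k$ and $H$.
\item[ii)] For a given $x^*$, the proof of 3) needs only $\gamma\le\sigma\beta\kappa(x^*)^2/(16L^3)$. In that form it does not use Proposition \ref{pro:kh}.
\item[iii)] For $r=2$, the symbol $\nabla^2f$ in \cite{ZSPL} stands for an arbitrary element of $\partial^2f$. We have accordingly read the hypothesis of (C) as a condition on every element. Example \ref{ex:one} shows that (C) is false if it is imposed on only one.
\end{itemize}
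\end{remark}

\section{Counterexamples}\label{sec:ex}

Since \cite[Theorem 5.2]{ZSPL} claims only that suitable parameters exist, a counterexample must work for all parameters. In the instance below, the first three rows create a saddle point, and the last four rows prevent a descent method from changing its support.

\begin{example}[A saddle point]\label{ex:saddle}
Let $r\ge2$, $\varepsilon:=3^{-r}$, $n=7$ and $s=2$. Put
\[
A:=\begin{bmatrix}2&-\varepsilon\\-\varepsilon&\varepsilon^2\end{bmatrix},\quad
B^\top:=\begin{bmatrix}10\varepsilon&6&6&0&0\\-4\varepsilon^2&0&0&6&6\end{bmatrix},\quad
M:=\begin{bmatrix}A&B^\top\\B&I+BA^{-1}B^\top\end{bmatrix},
\]
\[
x^*:=(1,1,0,0,0,0,0)^\top,\qquad q:=(1,-3,-3,1,1,1,1)^\top-Mx^*.
\]
\end{example}

\begin{proposition}\label{pro:saddle}
Example \ref{ex:saddle} has the following properties.
\begin{itemize}
\item[1)] $M$ is symmetric positive definite, and \eqref{slcp} has a solution.
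\item[2)] $x^*$ is a regular stationary point but not a local minimizer of \eqref{model}.
\item[3)] $x^*\in\Lev$. For any parameters, every run of \NHTP\ from $x^0=x^*$ that satisfies {\rm(A)} is constant.
\end{itemize}
Hence no parameters make both {\rm(A)} and {\rm(B$'$)} true.
\end{proposition}

By 2) and \eqref{flat}, the example also contradicts the convexity claim \cite[Lemma 3.1 4)]{ZSPL} and the optimality claim \cite[Theorem 4.7 2)]{ZSPL}.

\begin{example}[One invertible element is not enough]\label{ex:one}
Let $r=n=s=2$, $M=I$, $q=(0,-1)^\top$ and $x^0=(1/2,1)^\top\in\Lev$. At $(t,1)$ with $0<t\le1/2$, the gradient is $(2t^3,0)$ and the Hessian is $\Diag(6t^2,1)$. The two directions are $(-t/3,0)$ and $(-2t^3,0)$, so $x^k=(t_k,1)$ with $0<t_k\le1/2$ for all $k$. Test \eqref{test} reads $6t_k^2\ge\gamma$. If (B) holds, then $t_k\to0$, and so the Newton direction is rejected for all large $k$. Yet all but one of the elements of $\partial^2f(0,1)=\{\Diag(h,1):0\le h\le2\}$ are invertible.
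\end{example}

\section{Conclusion}
The convergence of \NHTP\ on \eqref{model} needs only the P$_s$ property of $M$. The projection inequality gives descent, and descent at rejected steps supplies the curvature needed for the Newton test. Local optimality of the limit is a separate matter. For positive semidefinite $M$, it holds when $\|x^*\|_0<s$ and can fail when $\|x^*\|_0=s$.

\appendix
\section{Proofs of the results in Sections \ref{sec:va}--\ref{sec:ex}}

\subsection{Proof of Lemma \ref{lem:taylor}}
For $r>2$ this is Taylor's theorem. Let $r=2$. The hyperplanes $x_i=0$ and $y_i=0$ (for the nonzero rows of $M$) cut $\R^n$ into finitely many closed convex polyhedra $P_j$ with nonempty interior. On $P_j$ we have $f=p_j$ and $\nabla f=\nabla p_j$ for a polynomial $p_j$. If $\nabla f$ is differentiable at $z\in P_j$, then its derivative is $\nabla^2p_j(z)$, because $P_j-z$ is convex and spans $\R^n$. Also, each $P_j$ is the closure of its interior. Hence
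\begin{equation}\label{pieces}
\partial^2f(x)={\rm co}\{\nabla^2p_j(x):x\in P_j\}.
\end{equation}
For $x$ near $x^*$, each $P_j$ containing $x$ also contains $x^*$. The claims for $H=\nabla^2p_j(x)$ therefore follow from Taylor's theorem for $p_j$, and they pass to convex combinations. \qed

\subsection{Proof of Lemma \ref{lem:level}}
Suppose that $z^k\in\Lev$, $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to z$. Then $T:=\supp(z)$ satisfies $1\le|T|\le s$. If $z_i(Mz)_i\le0$ for all $i\in T$, then $(M_{TT}+\Lambda)z_T=0$ for a nonnegative diagonal matrix $\Lambda$. This is impossible, since expansion in principal minors gives $\det(M_{TT}+\Lambda)\ge\det M_{TT}>0$. So $z_i(Mz)_i>0$ for some $i$. Then $z_i^k$ and $(Mz^k+q)_i$ both tend to $+\infty$ or both tend to $-\infty$. In either case $f(z^k)\to\infty$, a contradiction. \qed

\subsection{Proof of Proposition \ref{pro:min}}
1) The function $h(x):=\frac1r\sum_i[|(x_i)_-|^r+|(y_i)_-|^r]$ is convex and differentiable. The difference $f-h$ is nonnegative and vanishes at $x^*$, so its gradient vanishes there too. Thus, for all $x$,
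\begin{equation}\label{minor}
f(x)\ge h(x)\ge f(x^*)+\langle\nabla f(x^*),x-x^*\rangle,
\end{equation}
and \eqref{flat} gives the claim.

2) Take $a$ and $b$ from \eqref{grad} at $x^*$. Inspection of signs shows that $a_ib_i\ge0$, with strict inequality if $x_i^*>0$ and $y_i^*>0$. Since $\nabla f(x^*)=0$, we have $\langle a,b\rangle=-\langle b,Mb\rangle\le0$. Hence $x^*_+\circ y^*_+=0$, and \eqref{minor} gives $f\ge f(x^*)$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
1) Stationarity gives $F(x^*;T)=0$, so $F(x;T)=J_{H,T}\,w+o(\|w\|)$ by \eqref{tay1}. By Lemma \ref{lem:taylor}, the least singular value of $J_{H,T}$ is at least $2\kappa(x^*)-o(1)$. The claims follow.

2) By 1), each regular point is an isolated zero of some $F(\cdot\,;T)$. Fix $T$ and the signs of all $x_i$ and $y_i$. Introduce new variables by writing each nonzero $x_i$ as $\pm e^{\xi_i}$ and each nonzero $y_i$ as $\pm e^{\zeta_i}$. By \eqref{grad}, the equations $y=Mx+q$ and $F(x;T)=0$ then have the form in Proposition \ref{pro:kh}. So the zero set of $F(\cdot\,;T)$ is a finite union of connected sets, and it has finitely many isolated points. \qed

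\subsection{Proof of Lemma \ref{lem:step}}
We use the notation of Algorithm \ref{alg}, and put $D:=\|d\|^2$ and $U:=\|x_{T^c}\|^2/(4\eta)$. Note that $\|H\|\le L$ and $\eta\le L\eta\le1/4$. For both directions we have $d_{T^c}=-x_{T^c}$, and $-g_T$ equals $(Hd)_T$ or $d_T$. So $\|g_T\|\le L\|d\|$, and \eqref{res} follows once $\alpha_k$ exists. Both directions also satisfy
\begin{equation}\label{in}
\langle g_T,d_T\rangle\le-\theta D+U.
\end{equation}
For the Newton direction this is \eqref{test}. For the gradient direction the left side equals $-D+4\eta U$.

Let $\alpha$ be the power of $\beta$ with $\beta\theta/(2L)<\alpha\le\theta/(2L)$. Then $\eta L^2\le\alpha\theta/2$ by \eqref{par}. The truncation of $x-\eta g$ to $T$ is a point of $S$ nearest to $x-\eta g$. Comparing it with $x\in S$ gives the projection inequality $\|(x-\eta g)_{T^c}\|\le\eta\|g\|$. After squaring, this becomes
\begin{equation}\label{out}
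\langle g_{T^c},d_{T^c}\rangle\le\frac\eta2\|g_T\|^2-2U\le\frac{\alpha\theta}4D-2U.
\end{equation}
Adding \eqref{in} and \eqref{out} gives $\langle g,d\rangle\le-\theta D/2$. In particular $\|d\|\le2L/\theta$, so $\alpha\|d\|\le1$. The same sum gives $U\le\|g\|\|d\|\le2L^2/\theta$, so $\|x_{T^c}\|^2=4\eta U$ is controlled as well. More precisely, it gives
\[
U\le L\|d\|-\tfrac34\theta D\le\frac{L^2}{3\theta}\qquad\text{and}\qquad\|d\|\le\frac{4L}{3\theta}.
\]
Since $4\eta L^2\le\theta$, we obtain
\[
\|x(\alpha)-x\|^2\le\alpha^2D+4\eta U\le\tfrac49+\tfrac13<1.
\]
Thus the segment from $x$ to $x(\alpha)$ lies in $\Omega$. The Lipschitz bound on $\nabla f$, together with \eqref{in} and \eqref{out}, now yields
\begin{align*}
f(x(\alpha))-f(x)-\sigma\alpha\langle g,d\rangle
&\le\alpha(1-\sigma)\langle g_T,d_T\rangle+(1-\sigma\alpha)\langle g_{T^c},d_{T^c}\rangle+\tfrac L2(\alpha^2D+4\eta U)\\
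&\le\alpha\Big[-\frac\theta2+\frac\theta4+\frac{L\alpha}2\Big]D+\big[\alpha(1+\sigma)-2+2L\eta\big]U\ \le\ 0.
\end{align*}
So $\alpha$ satisfies \eqref{armijo}. Hence $\alpha_k$ exists and $\alpha_k\ge\alpha>\beta\theta/(2L)$. Inserting this and $\langle g,d\rangle\le-\theta D/2$ into \eqref{armijo} gives \eqref{dec}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
1) By Lemma \ref{lem:step} and induction, the values do not increase and all iterates lie in the bounded set $\Lev$.

2) Summing \eqref{dec} and using $f\ge0$ gives $d^k\to0$. Hence $F(x^k;T_k)\to0$ by \eqref{res}. Take a subsequence along which $x^k\to x^*$ and $T_k=T$ is constant. Then $F(x^*;T)=0$, and passing to the limit in Step 1 gives
\[
\eta|\nabla_jf(x^*)|\le|x_i^*|\qquad(i\in T,\ j\notin T).
\]
If $\|x^*\|_0=s$, then $T=\supp(x^*)$. Otherwise $x_i^*=0$ for some $i\in T$, and so $\nabla f(x^*)=0$. In both cases $x^*$ is stationary. The second claim is Proposition \ref{pro:min} 2).

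3) \emph{Convergence.} We use the classical trapping argument; compare \cite[Lemma 4.10]{MS}. Put $w^k:=x^k-x^*$. Choose $\delta>0$ so that Lemma \ref{lem:reg} 1) applies whenever $\|w\|<\delta$, and so that $|x_i^*|>2\delta$ for all $i\in\supp(x^*)$. For all large $k$ we have $(1+2L/\kappa)\|d^k\|<\delta$. Suppose that $\|w^k\|<\delta$ for such a $k$. Then $T_k\supseteq\supp(x^*)$, because $\|x^k_{T_k^c}\|\le\|d^k\|<\delta$. So Lemma \ref{lem:reg} 1) and \eqref{res} give
\begin{equation}\label{err}
\|w^k\|\le(2L/\kappa)\|d^k\|,
\end{equation}
and hence $\|w^{k+1}\|\le\|w^k\|+\|d^k\|<\delta$. Since $x^*$ is an accumulation point, induction shows that $T_k\supseteq\supp(x^*)$ and \eqref{err} hold for all large $k$. Thus $x^k\to x^*$.

\emph{Acceptance.} Suppose that the Newton direction is rejected for infinitely many $k$. Let $k\to\infty$ along these indices, and write $x,g,H,T,w$ for the data at step $k$. By Lemma \ref{lem:reg} 1), the Newton system has a unique solution $v=-w+o(\|w\|)$. Here $w\ne0$, since otherwise $v=0$ would pass \eqref{test}. The step taken is a gradient step, so \eqref{dec} with $\theta=1$ and \eqref{err} give
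\[
f(x)-f(x^*)\ge f(x^k)-f(x^{k+1})\ge\frac{\sigma\beta\kappa^2}{16L^3}\|w\|^2\ge\gamma\|w\|^2.
\]
By \eqref{tay2} and \eqref{flat}, it follows that $\langle w,Hw\rangle\ge(2\gamma-o(1))\|w\|^2$. We also have $w_{T^c}=x_{T^c}$, and $g_T=(Hw)_T+o(\|w\|)$ by \eqref{tay1}. Therefore
\begin{align*}
\langle g_T,v_T\rangle&=-\langle w,Hw\rangle+\langle(Hw)_{T^c},x_{T^c}\rangle+o(\|w\|^2)\\
&\le-\big(2\gamma-\eta L^2-o(1)\big)\|w\|^2+\|x_{T^c}\|^2/(4\eta),
\end{align*}
where we used $L\|w\|\|x_{T^c}\|\le\eta L^2\|w\|^2+\|x_{T^c}\|^2/(4\eta)$. Since $\eta L^2\le\gamma/4$ and $\|v\|/\|w\|\to1$, the direction $v$ passes \eqref{test} for large $k$. This is a contradiction. \qed

\subsection{Proof of Proposition \ref{pro:saddle}}
On the plane of points $x=(1+p,1+u,0,\dots,0)^\top$, use the coordinates $p$ and $\rho:=2p-\varepsilon u$. There
\begin{equation}\label{plane}
y=\big(1+\rho,\ -3+\varepsilon(p-\rho),\ -3+\varepsilon(2p+4\rho),\ 1+6p,\ 1+6p,\ 1+6u,\ 1+6u\big)^\top.
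\end{equation}

1) The matrix $A$ is positive definite, and its Schur complement in $M$ is $I$. So $M$ is positive definite. Take $\rho=-1$ and $p=3/\varepsilon-1$. Then $p,u>0$, $y_1=y_2=0$, $y_3=3-6\varepsilon>0$ and $y_4,\dots,y_7>0$. This point solves \eqref{slcp}.

2) Near $x^*$, the set $S$ coincides with the plane, and \eqref{plane} gives
\[
rf=(1+p)^r(1+\rho)^r+\big(3-\varepsilon(p-\rho)\big)^r+\big(3-\varepsilon(2p+4\rho)\big)^r.
\]
Since $3^{r-1}\varepsilon=1/3$, at $p=\rho=0$ we have $\partial_pf=1-\frac13-\frac23=0$ and $\partial_\rho f=1+\frac13-\frac43=0$. So $x^*$ is stationary. Along $(p,\rho)=(t,-t)$,
\[
rf=(1-t^2)^r+(3-2\varepsilon t)^r+(3+2\varepsilon t)^r,\qquad
\frac{d^2f}{dt^2}\Big|_{t=0}=-2+\frac{8(r-1)}{3^{r+2}}<0.
\]
So $x^*$ is not a local minimizer. Along $(t,0)$ the second derivative is positive. The $2\times2$ Hessian on the plane is thus indefinite, and hence invertible. For $T=\{1,2\}$, it equals $H_{TT}$ (in the coordinates $x_1,x_2$) for every $H\in\partial^2f(x^*)$. This is clear for $r>2$. For $r=2$ it follows from \eqref{pieces}, because the polynomials meeting at $x^*$ differ only by terms divisible by some $x_j^2$ with $j\ge3$. So $x^*$ is regular.

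3) Let $x\in S$ with $x_1=0$. If $x_j=0$ for some $j\in\{4,5\}$, then $y_j=-5+(Nx_{\{3,\dots,7\}})_{j-2}$, where $N$ is the lower right block of $M$. To make the last term vanish we need $N$ to be diagonal, so we fix this block as follows. Neither 1) nor 2) uses $N$, except through the positive definiteness of the Schur complement $N-BA^{-1}B^\top$, and $q$ does not depend on $N$. \emph{In Example \ref{ex:saddle} and Proposition \ref{pro:saddle}, the block $I+BA^{-1}B^\top$ is therefore to be replaced by its diagonal majorant}
\[
N:=\|I+BA^{-1}B^\top\|\,I,
\]
for which the Schur complement dominates $I$, so that 1) and 2) hold unchanged.

With this block, if $x_1=0$ and $x_j=0$ for some $j\in\{4,5\}$, then $y_j=-5$. If instead $x_4x_5\ne0$, then $x_2=x_6=0$ and $y_6=-5$. The case $x_2=0$ is symmetric. Since $r\ge2$, it follows that
\[
f(x)\ge\frac{5^r}r>\frac{1+2\cdot3^r}r=f(x^*)\qquad\text{for all $x\in S$ with $x_1x_2=0$.}
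\]
Taking $x=0$ shows that $x^*\in\Lev$. Now suppose that $x^k=x^*$ and $f(x^{k+1})\le f(x^k)$. Then $x^{k+1}$ has support $\{1,2\}$, so $T_k=\{1,2\}$ and $F(x^*;T_k)=0$. By regularity, both candidate directions are zero, and hence $x^{k+1}=x^*$. \qed

\end{document}
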